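# Malicious noise and hard-core sets: a lower bound for all small hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smooth boosting learns halfspaces in $d$ dimensions under malicious noise of rate about $1/d$, using a hypothesis of nearly linear size. We show that an efficient learner which tolerates polynomially more noise must output a proportionally larger hypothesis, however that hypothesis is represented. Unless NP has randomized quasi-polynomial time algorithms, no efficient learner that outputs $d^{1+c}$ bits can even weakly learn at noise rate $d^{c-1+\zeta}$, for any constants $0\le c<1$ and $\zeta>0$. The proof shows that it is hard to tell a sample which one halfspace classifies almost perfectly from a hard-core set for all programs of this size. The size can be taken up to $d^{2-\zeta}$, and the exponent 2 is optimal unless unsatisfiability has quasi-polynomial time Arthur–Merlin proofs.

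## 1 Malicious Noise and Hard-Core sets

A hard-core set is a set of labeled examples on which no small circuit does noticeably better than guessing. Such sets were introduced by Impagliazzo [12], and Klivans and Servedio [16] showed that smooth boosting algorithms produce them. The same algorithms are used to learn under malicious noise, where an adversary replaces each example with probability $\eta$. Kale [14] proposed this as an application of his smooth booster. We ask how much more noise any efficient learner can tolerate.

For halfspaces in $\mathbb R^d$ and constant error, a rate of $\Omega(1/d)$ can be tolerated because a sample of $O(d)$ points is then clean with constant probability (Kearns and Li [15]). Smooth boosting extends this to error $\varepsilon$ at rate $\Omega(\varepsilon/d)$, and with the booster of [14] the hypothesis is a majority of only $O(\log(1/\varepsilon))$ halfspaces. When the margin is inverse polynomial, each of these can be written with $O(d\log d)$ bits. For margin $\theta$, Servedio [20] tolerates rate $\Omega(\varepsilon\theta)$, and Long and Servedio [18] gain a factor of $\sqrt{\log(1/\theta)}$. With unlimited time, rate $\Omega(\varepsilon)$ is possible.

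Earlier lower bounds are of three kinds. Daniely, Linial and Shalev-Shwartz [7] show that kernel methods gain at most a polylogarithmic factor over [20]. Reductions from NP apply to all algorithms, but fix the form of the hypothesis: a halfspace in [2, 8], and a polynomial threshold function of constant degree in [4]. Among these, Diakonikolas, Kane and Manurangsi [8] obtain a gap of $(1/\theta)^{1/\mathrm{polyloglog}(1/\theta)}$ between noise and error, and a polynomial gap only under the Sliding Scale Conjecture. Finally, Daniely [6] and Tiegel [21] allow arbitrary hypotheses under average-case or lattice assumptions, but only at noise rates $d^{-o(1)}$.

We give a reduction from NP in which the noise rate is polynomially small and only the *size* of the hypothesis is restricted. It rules out size $d^{1+c}$ at noise rate $d^{c-1+\zeta}$, even when the margin is $d^{-3/2-\zeta}$ (Theorem 3 and Corollary 1). This has three consequences:

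(a) The tolerance $1/d$ is optimal, up to a factor $d^{o(1)}$, among all efficient learners whose hypotheses have size $d^{1+o(1)}$. These may be ensembles, decision trees, neural networks or arbitrary circuits.

(b) To tolerate constant noise, an efficient learner must output $d^{2-o(1)}$ bits. This is as much as it takes to store an entire sample of $O(d)$ points.

(c) The same bounds hold for the memory of an efficient streaming learner that predicts from its final state.

Hirahara [10] proved the first NP-hardness result for learning with arbitrary short programs. There the target is itself a general program, and the hypothesis may be larger than the target by an almost-polynomial factor. Here the target is a single halfspace, with noise, and the hypothesis may be almost quadratically larger. On the other hand, our reduction takes quasi-polynomial time. We do not settle the case of hypotheses of unrestricted size. Also, in terms of the margin our bound rules out noise rate $\theta^{2/3-\zeta}$, which leaves a gap to Servedio's algorithm.

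The reduction hides the label in a tiny shift of the example, and covers the shift with sparse noise. A sparse halfspace rarely meets the noise, while a dense one almost always does. This alone does not defeat a general program, which can locate the noise and remove it. We therefore also translate each example by one of many long random keys, following Hirahara's use of keys to make information expensive. A halfspace needs to remember only one number per key. We show that a program which remembers little about each key can do no better than a linear function.

It remains to make sparse linear functions hard to find. For a vector $w$ and a set $F$ of coordinates, let $w_F$ be $w$ with the coordinates outside $F$ set to zero, and let $\bar F$ be the complement of $F$. For a matrix $A$, let $\|A\|_1$ be the largest $\ell_1$ norm of a column. The following theorem is proved in Appendix A. It is a robust form, with a nearly linear gap, of the hardness of finding sparse solutions to real linear equations. Almost-polynomial gaps for exact solutions appear in [2, 5].

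**Theorem 1.** *Let $0<\delta<1$ be a constant. Given a 3CNF formula $\varphi$ of sufficiently large length $n$, one can compute in time $2^{\mathrm{polylog}(n)}$ an $m\times m$ integer matrix $A$, with $m\ge n$ and $\|A\|_1\le m^\delta$, such that:*

1. *If $\varphi$ is satisfiable, there is an integer vector $w$ with $Aw=0$, $w_1=1$ and $\|w\|_1\le m^\delta$.*
2. *If $\varphi$ is unsatisfiable, then for every $w\in\mathbb R^m$ and every set $F$ of at most $m^{1-\delta}$ coordinates,*
$$|w_1|\ \le\ m^\delta\left(\|Aw\|_1+\|w_{\bar F}\|_1\right).$$

## 2 A Masking theorem

We consider an observer who sees a vector only after a Gaussian key and some noise have been added to it, and who has partial knowledge of the key. From the observer's point of view, the key is a random vector $P$ with an arbitrary distribution. We measure the observer's knowledge by the relative entropy of $P$ from the Gaussian.

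For densities $p,q$ on $\mathbb R^m$, let $\mathbf{RE}(p\,\|\,q)=\int p\ln(p/q)$. Let $\mathbf{TV}(p,q)$ be the total variation distance, and let $\mathbf H(p,q)=\|\sqrt p-\sqrt q\|_2/\sqrt2$ be the Hellinger distance. We use the same notation for random vectors, along with the standard inequalities
$$\mathbf{TV}^2\ \le\ 2\mathbf H^2\ \le\ \mathbf{RE}.$$

The next theorem says that if the noise destroys every linear function that is sensitive to a shift $v$, then the observer cannot detect the shift by any means.

**Theorem 2.** *Let $X$ be a random vector in $\mathbb R^m$ with mean zero and finite variance, and let $\chi(\xi)=\mathbb E[e^{i\xi\cdot X}]$. Let $v\in\mathbb R^m$ and $\alpha,\kappa>0$ be such that every $\xi\in\mathbb R^m$ satisfies*
$$|\xi\cdot v|\le\alpha\qquad\text{or}\qquad|\chi(\xi)|\le1-\kappa. \tag{1}$$
*Let $\mathcal N$ be the Gaussian distribution $N(0,\sigma^2I)$, and let $P$ satisfy $\mathbf{RE}(P\,\|\,\mathcal N)\le T$. Put $Z=P+X_1+\dots+X_t$, where $t$ is uniform in $\{0,\dots,k-1\}$, the $X_j$ are copies of $X$, and all of these are independent. Then*
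$$\mathbf{TV}(Z,Z+v)^2\ \le\ \alpha^2+\frac8\kappa\left(\frac Tk+\frac{\mathbb E\|X\|_2^2}{2\sigma^2}\right).$$

PROOF: For fixed $t$, let $p_t$ be the density of $P+X_1+\dots+X_t$, and let $p_t^x$ be its translate by $x$. We use $D_t=\mathbf{RE}(p_t\,\|\,\mathcal N)$ as a potential. Note that $P$ has finite variance, since $D_0$ is finite.

If $\mu$ is the mean of $p_t$, then
$$\mathbf{RE}(p_t^x\,\|\,\mathcal N)\ =\ D_t+\frac{2\mu\cdot x+\|x\|_2^2}{2\sigma^2}.$$
Since $p_{t+1}=\mathbb E_X[p_t^X]$, we also have
$$\mathbb E_X\,\mathbf{RE}(p_t^X\,\|\,\mathcal N)\ =\ I_t+D_{t+1},\qquad\text{where } I_t:=\mathbb E_X\,\mathbf{RE}(p_t^X\,\|\,p_{t+1}).$$
Because $X$ has mean zero, these give $I_t=D_t-D_{t+1}+\mathbb E\|X\|_2^2/(2\sigma^2)$. Summing over $t$ and using $D_k\ge0$, we get
$$\frac1k\sum_{t=0}^{k-1}I_t\ \le\ \frac Tk+\frac{\mathbb E\|X\|_2^2}{2\sigma^2}. \tag{2}$$

Let $X'$ be an independent copy of $X$. By the triangle inequality through $p_{t+1}$,
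$$\mathbb E\,\mathbf H^2(p_t^X,p_t^{X'})\ \le\ 4\,\mathbb E\,\mathbf H^2(p_t^X,p_{t+1})\ \le\ 2I_t. \tag{3}$$
So when $I_t$ is small, $p_t$ is nearly invariant under the shifts $X-X'$. We now transfer this invariance to $v$.

Let $\nu$ be the squared modulus of the unitary Fourier transform of $\sqrt{p_t}$. By Plancherel's theorem, $\nu$ is a probability density, and for all $x,x'$,
$$\mathbf H^2(p_t^x,p_t^{x'})\ =\ \mathbb E_{\xi\sim\nu}\left[1-\cos(\xi\cdot(x-x'))\right].$$
Thus (3) says that $\mathbb E_{\xi\sim\nu}[1-|\chi(\xi)|^2]\le2I_t$. In both cases of (1) we have
$$1-\cos(\xi\cdot v)\ \le\ \frac{\alpha^2}2+\frac2\kappa\left(1-|\chi(\xi)|^2\right).$$
Taking the expectation over $\nu$ gives $\mathbf H^2(p_t,p_t^v)\le\alpha^2/2+4I_t/\kappa$, and hence $\mathbf{TV}(p_t,p_t^v)^2\le\alpha^2+8I_t/\kappa$. The theorem follows by averaging over $t$, using the convexity of $\mathbf{TV}^2$ and (2). □

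A note of comparison: Li, Nguyen and Woodruff [17], and Hosseini, Lovett and Yaroslavtsev [11], showed that streaming algorithms with small memory which handle arbitrary translations can be simulated by linear sketches. Theorem 2 is in the same spirit. It avoids constructing a sketch by using the entropy increments of a random walk, in the manner of Kaimanovich and Vershik [13]. The number of noise steps it needs is linear in $T$, and this gives our trade-off between noise and size.

## 3 Hard-core Set Construction

Fix any rule that interprets binary strings as functions $\mathbb R^d\to\{-1,1\}$. The rule need not be efficient. We call these functions *hypotheses*, and the *size* of a hypothesis is the length of its string. For example, a circuit with $g\ge d$ gates has size $O(g\log g)$.

A list $S$ of labeled examples $\langle x,y\rangle$ is *$\gamma$-hard-core* for size $s$ if no hypothesis of size at most $s$ is correct on more than a $1/2+\gamma$ fraction of $S$. A unit vector $W$ has *margin* $\theta$ on $\langle x,y\rangle$ if $y(W\cdot x)\ge\theta$.

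**Theorem 3.** *Let $c\ge0$ and $0<\zeta\le1/4$ be constants with $c+\zeta<1$. There is a randomized algorithm which, given a 3CNF formula $\varphi$ of length $n$, runs in time $2^{\mathrm{polylog}(n)}$ and outputs a list $S$ of $d^3$ labeled points in the unit ball of $\mathbb R^d$. Here $d\ge n$, and each coordinate has $O(\log d)$ bits. With probability $1-o(1)$:*

1. *If $\varphi$ is satisfiable, some unit vector has margin $d^{-3/2-\zeta}$ on all but a $d^{c-1+\zeta}$ fraction of $S$.*
2. *If $\varphi$ is unsatisfiable, $S$ is $d^{-\zeta/10}$-hard-core for size $d^{1+c}$.*

PROOF: Apply Theorem 1 with $\delta=\zeta/8$ to obtain $A$ and $m$. Set
$$d=2m,\quad T=d^{1+c}/m,\quad k=\lceil Tm^{3\delta}\rceil,\quad\sigma=m^{3\delta},\quad B=m^{4\delta},\quad\beta=m^{-1-2\delta}.$$
We assume throughout that $m$ is large. In particular, $k\le5m^{c+3\delta}\le m$.

One *noise step* is the random vector
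$$X\ =\ g\,e_j+m^{-1/2}A^\top g',$$
where $j$ is uniform in $[m]$, $g\sim N(0,1)$ and $g'\sim N(0,I)$ are independent. We say that the step *hits* coordinate $j$.

Choose keys $K=(K_1,\dots,K_m)$ independently from $\mathcal N=N(0,\sigma^2I)$ on $\mathbb R^m$. They define a distribution $\mathcal D_K$ on examples as follows. Pick $y\in\{-1,1\}$, $i\in[m]$ and $t\in\{0,\dots,k-1\}$ uniformly, draw independent noise steps, and let
$$u\ =\ \beta y\,e_1+K_i+X_1+\dots+X_t.$$
Obtain $\bar u$ by clipping each coordinate of $u$ to $[-B,B]$, dividing it by $B\sqrt m$, and rounding it toward zero to a multiple of $m^{-2}$. The example is $\langle x,y\rangle$, where $x=\frac12(e_i,\bar u)$ lies in the unit ball of $\mathbb R^d$.

The algorithm outputs $d^3$ independent examples from $\mathcal D_K$. Since the output is rounded, generating the Gaussians to $\mathrm{poly}(m)$ bits changes its distribution by $o(1)$. We therefore analyze exact Gaussians.

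*The satisfiable case.* Let $w$ be the vector from Theorem 1. Its support has at most $m^\delta$ coordinates. With probability $1-o(1)$, all entries of all keys are at most $B/2$ in absolute value. Fix such keys.

Call an example *good* if no step hits the support of $w$ and no coordinate in the support is clipped. A hit has probability at most $km^{\delta-1}\le5m^{c-1+4\delta}$. Given $t$ and given that there is no hit, the noise in each support coordinate is a centered Gaussian of variance at most $k\|A\|_1^2/m\le m^{2\delta}$. Clipping then has probability $\exp(-m^{\Omega(\delta)})$. By Markov's inequality, with probability $1-o(1)$ all but a $d^{c-1+\zeta}$ fraction of $S$ is good.

Since $Aw=0$ and $w_1=1$, a good example has $w\cdot u=\beta y+w\cdot K_i$. Let
$$W\ =\ \left(-\frac{w\cdot K_1}{B\sqrt m},\ \dots,\ -\frac{w\cdot K_m}{B\sqrt m},\ w\right).$$
Then $\|W\|_2\le2m^\delta$, and on a good example
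$$2y(W\cdot x)\ \ge\ \frac{\beta}{B\sqrt m}-m^{\delta-2}\ \ge\ \tfrac12\,m^{-3/2-6\delta}.$$
So $W/\|W\|_2$ has margin at least $m^{-3/2-7\delta}/8\ge d^{-3/2-\zeta}$ on every good example.

*The unsatisfiable case.* We first check condition (1) for $v=2\beta e_1$, $\alpha=4m^{-\delta}$ and $\kappa=m^{-\delta}/3$. We have
$$\chi(\xi)\ =\ \exp\left(-\frac{\|A\xi\|_2^2}{2m}\right)\cdot\frac1m\sum_{j=1}^me^{-\xi_j^2/2}.$$
Suppose $|\xi\cdot v|>\alpha$, which means $|\xi_1|>2m^{1+\delta}$. Let $F=\{j:|\xi_j|>1\}$. If $|F|>m^{1-\delta}$, the second factor of $\chi(\xi)$ is at most $1-m^{-\delta}(1-e^{-1/2})\le1-\kappa$. Otherwise Theorem 1 applies, and since $\|\xi_{\bar F}\|_1\le m$, it gives $\|A\xi\|_1>m$. Then $\|A\xi\|_2^2>m$, and the first factor is at most $e^{-1/2}\le1-\kappa$. Thus (1) holds. Also, $\mathbb E\|X\|_2^2\le1+\|A\|_1^2$, so $\mathbb E\|X\|_2^2/(2\sigma^2)\le m^{-3\delta}$.

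Now fix a hypothesis $h$. Let $\mathcal E$ be the set of key tuples $K$ for which $h$ has accuracy more than $1/2+4m^{-\delta}$ under $\mathcal D_K$. We claim that
$$\Pr[K\in\mathcal E]\ <\ e^{-Tm}. \tag{4}$$

Suppose not, and let $(P_1,\dots,P_m)$ be distributed as $K$ conditioned on $\mathcal E$. Its relative entropy from the product distribution $\mathcal N^m$ is $\ln(1/\Pr[K\in\mathcal E])\le Tm$. Relative entropy from a product distribution is superadditive, so the numbers $T_i=\mathbf{RE}(P_i\,\|\,\mathcal N)$ have average at most $T$.

Draw the keys from this conditional distribution, and then draw one example. By the definition of $\mathcal E$, the hypothesis $h$ is correct with probability more than $1/2+4m^{-\delta}$.

On the other hand, given $i$, the point $x$ is a function of $Z_i+\beta ye_1$, where $Z_i=P_i+X_1+\dots+X_t$ is independent of $y$. So given $i$, the hypothesis is correct with probability at most $1/2+\Delta_i/2$, where $\Delta_i=\mathbf{TV}(Z_i,Z_i+v)$. By Theorem 2,
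$$\frac1m\sum_{i=1}^m\Delta_i^2\ \le\ 16m^{-2\delta}+24m^\delta\left(\frac Tk+m^{-3\delta}\right)\ \le\ 64m^{-2\delta}.$$
Hence $h$ is correct with probability at most $1/2+4m^{-\delta}$. This contradiction proves (4).

There are at most $2^{Tm+1}$ hypotheses of size at most $d^{1+c}=Tm$. By (4), with probability $1-o(1)$ none of them has accuracy above $1/2+4m^{-\delta}$ under $\mathcal D_K$. By Hoeffding's inequality, the probability that one of them does better on $S$ than under $\mathcal D_K$ by more than $m^{-\delta}$ is at most $2^{Tm+1}\exp(-2d^3m^{-2\delta})=o(1)$. Finally, $5m^{-\delta}\le d^{-\zeta/10}$. □

We now derive the consequence for learning. As usual, an efficient learner runs in time $\mathrm{poly}(d)$ and outputs a hypothesis that can be evaluated in time $\mathrm{poly}(d)$.

**Corollary 1.** *Let $c,\zeta$ be as in Theorem 3, and let $\gamma>0$ be a constant. Suppose an efficient learner for halfspaces of margin $d^{-3/2-\zeta}$ in the unit ball, under malicious noise of rate $d^{c-1+\zeta}$, outputs with probability at least $2/3$ a hypothesis of size at most $d^{1+c}$ and error at most $1/2-\gamma$. Then $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}(n)})$.*

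PROOF: Run the learner on uniformly random elements of $S$. Accept if it returns, within its time bound, a hypothesis of size at most $d^{1+c}$ that is correct on at least a $1/2+\gamma/2$ fraction of $S$.

Suppose $\varphi$ is satisfiable. Take the clean distribution to be uniform over the examples on which the vector of Theorem 3 has the stated margin. An adversary of rate $d^{c-1+\zeta}=o(1)$ can turn this into the uniform distribution on $S$. So we accept with probability at least $2/3-o(1)$. If $\varphi$ is unsatisfiable, then with probability $1-o(1)$ no acceptable hypothesis exists. □

A note on optimality: the size bound approaches $d^2$ as $c$ approaches 1, and an argument in the style of Applebaum, Barak and Xiao [1] shows why it stops there. Take hypotheses to be programs for a universal machine, with no time bound. Suppose Theorem 3 held with fraction $1/100$ in the first case, and with advantage $1/100$ and size $d^{2+\zeta}$ in the second. Run the reduction, and draw from $S$ a sample $R$ of $O(d)$ examples and one further example $\langle x,y\rangle$.

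In the first case, the VC bound shows that the best halfspace for $R$ predicts $y$ with probability at least $0.95$. In the second case, the optimal predictor of $y$ from $(R,x)$ succeeds with probability at most $0.52$, because with $\varphi$ and $R$ written into it, it is a program of size $O(d^2\log d)$. So the total variation distance between $(R,x,y)$ and $(R,x,-y)$ is at least $0.9$ in one case and at most $0.04$ in the other. Distinguishing these cases for samplable distributions is in $\mathrm{AM}\cap\mathrm{coAM}$ [19]. Unsatisfiability would therefore have quasi-polynomial time Arthur–Merlin proofs.

## A Sparse Solutions of Linear Equations

This appendix proves Theorem 1, whose statement we repeat.

**Theorem 1.** *Let $0<\delta<1$ be a constant. Given a 3CNF formula $\varphi$ of sufficiently large length $n$, one can compute in time $2^{\mathrm{polylog}(n)}$ an $m\times m$ integer matrix $A$, with $m\ge n$ and $\|A\|_1\le m^\delta$, such that:*

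1. *If $\varphi$ is satisfiable, there is an integer vector $w$ with $Aw=0$, $w_1=1$ and $\|w\|_1\le m^\delta$.*
2. *If $\varphi$ is unsatisfiable, then $|w_1|\le m^\delta(\|Aw\|_1+\|w_{\bar F}\|_1)$ for every $w\in\mathbb R^m$ and every set $F$ of at most $m^{1-\delta}$ coordinates.*

We first create a gap, and then amplify it in Section A.1. The first step encodes a witness by tables of its hash values, and decodes any sparse solution to a short list of witnesses. We recall a similar plan, over a finite field, in OpenAI's 2026 announcement of polynomial hardness for the closest vector problem. We use no result from that work.

Our tool is the expander of Guruswami, Umans and Vadhan.

**Fact** ([9], Theorem 3.3)**.** *Let $E$ be an irreducible polynomial of degree $\ell$ over $\mathbb F_Q$, and let $h,b$ be positive integers. For a polynomial $f$ of degree less than $\ell$ and $r\in\mathbb F_Q$, let*
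$$H_r(f)=\left(f(r),\ (f^h\bmod E)(r),\ \dots,\ (f^{h^{b-1}}\bmod E)(r)\right).$$
*Join each left vertex $f$ to the $Q$ right vertices $(r,H_r(f))\in\mathbb F_Q^{b+1}$. Then every set $U$ of at most $h^b$ left vertices has at least $(Q-(\ell-1)(h-1)b)\,|U|$ neighbors.*

We take $Q$ to be a power of 2, so that $E$ can be found deterministically in time $\mathrm{poly}(\ell,Q)$. When $h=2$, each $H_r$ is then additive.

The matrix $\Phi$ of a bipartite graph has one column for each left vertex, namely the indicator vector of its neighbors. We write $\Gamma(U)$ for the set of neighbors of $U$. We say that a set $\Lambda$ of left vertices, each of degree $D$, is *$\lambda$-expanding* if $|\Gamma(U)|\ge\lambda D|U|$ for all $U\subseteq\Lambda$. The following lemma is a variant of the $\ell_1$ isometry property of expanders [3].

**Lemma 1.** *Let $\Phi$ be the matrix of a graph whose left degree $D$ is a multiple of 32.*

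*(a) If $\Lambda$ is $\frac45$-expanding and $G$ is any set of right vertices, there is a set $\Lambda'\subseteq\Lambda$ with $|\Lambda'|\le|G|$ such that every $\mu$ supported on $\Lambda$ satisfies*
$$\|\mu_{\Lambda\setminus\Lambda'}\|_1\ \le\ \frac2D\,\|(\Phi\mu)_{\bar G}\|_1.$$

*(b) If $\Lambda$ is $\frac{15}{16}$-expanding, its vertices can be assigned disjoint sets of $\frac{15}{16}D$ neighbors each. Moreover, there is a linear projection $\Pi$ onto $\Phi\mathbb R^\Lambda$ with $\|\Pi\|_1\le2$.*

PROOF: (a) Let $\Lambda'$ be a maximal subset of $\Lambda$ with $|\Gamma(\Lambda')\setminus G|\le\frac34D|\Lambda'|$. Expansion gives $|G|\ge\frac1{20}D|\Lambda'|\ge|\Lambda'|$.

By maximality, every $U\subseteq\Lambda\setminus\Lambda'$ has at least $\frac34D|U|$ neighbors outside $G\cup\Gamma(\Lambda')$. By Hall's theorem, the vertices of $\Lambda\setminus\Lambda'$ can be assigned disjoint sets of $\frac34D$ such neighbors. At a neighbor assigned to $f$, the absolute value of $\Phi\mu$ is at least $|\mu_f|$ minus the sum of $|\mu_{f'}|$ over the other adjacent $f'\in\Lambda\setminus\Lambda'$. Sum this over all assigned neighbors. Each $|\mu_f|$ is added $\frac34D$ times and subtracted at most $\frac14D$ times, which gives the bound.

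(b) The assignment exists by Hall's theorem. Let $\Psi$ map a vector on the right vertices to its averages over the assigned sets. Then $\|\Psi\|_1\le16/(15D)$. On $\mathbb R^\Lambda$ we have $\|\Psi\Phi-I\|_1\le1/15$. So $\Pi=\Phi(\Psi\Phi)^{-1}\Psi$ is a projection onto $\Phi\mathbb R^\Lambda$, of norm at most $D\cdot\frac{15}{14}\cdot\frac{16}{15D}\le2$. □

We now encode the formula. By repeating clauses, assume that their number $N$ is a power of 2 with $n\le N\le2n$. Create one coordinate for every pair of clauses and every variable they share, and pad to $\ell=3N^2$ coordinates. To each assignment of the variables of clause $i$ that satisfies it, associate a vector in $\mathbb F_2^\ell$. This vector holds the value of the shared variable in each coordinate that involves clause $i$, and is zero elsewhere. Let $V_i$ be the set of these vectors. Then
$$\varphi\text{ is satisfiable}\iff0\in V_1+\dots+V_N.$$

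Let $b=\log_2^3N$ and $L=2^b$, and let $Q$ be the least power of 2 that is at least $16\ell b$. Let $\Phi$ be the matrix of the graph in the Fact with $h=2$, where we read vectors in $\mathbb F_2^\ell$ as polynomials. Let $Y$ be its set of right vertices. Then $Q=N^{O(1)}$, $|Y|=2^{O(\log^4N)}$, and every set of at most $L$ left vertices is $\frac{15}{16}$-expanding.

**Lemma 2.** *In time $2^{O(\log^5N)}$ one can compute an integer matrix $A_0$ with $\|A_0\|_1\le Q$, such that:*

1. *If $\varphi$ is satisfiable, there is a 0/1 vector $w$ with $A_0w=0$, $w_1=1$ and $\|w\|_1\le2^{O(\log^2N)}$.*
2. *If $\varphi$ is unsatisfiable, every $w$ with at most $L$ nonzero entries has $|w_1|\le N^5\|A_0w\|_1$.*

PROOF: Place the clauses at the leaves of a complete binary tree. For a node $\nu$, let $V_\nu$ be the sum of the sets $V_i$ at the leaves below it. Figure 1 defines a homogeneous linear system for each node.

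---

**The linear system at a node $\nu$**

The system has a vector $u\in\mathbb R^Y$ of *output* variables.

**Leaf:** Add variables $\mu\in\mathbb R^{V_\nu}$ and the equations $u=\Phi\mu$.

**Internal node:** Add a table of variables $J\in\mathbb R^{Y\times Y}$.

1. For each column of $J$, add a fresh copy of the left child's system, and equate its output with that column.
2. For each row of $J$, add a fresh copy of the right child's system, and equate its output with that row.
3. Add the equations $u=\Theta J$, where
$$(\Theta J)(r,z)\ =\sum_{z'+z''=z}J\big((r,z'),(r,z'')\big).$$

---

Figure 1: Equations which certify that $u$ is a combination of hashed elements of $V_\nu$

The matrix $A_0$ consists of the system at the root, one more variable $w_1$, and the equations $u=w_1\Phi e_0$ for the output $u$ of the root. Here $e_f$ denotes the unit vector of the left vertex $f$.

A system at height $j$ has at most $(4|Y|)^{j+1}$ variables. Every equation contains an output variable, and each output variable occurs in at most two equations. This gives the bound on the running time. Every variable occurs in at most $Q$ equations, with coefficient $\pm1$, so $\|A_0\|_1\le Q$.

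We treat $J$ as a vector when taking norms. Note that $\|\Theta\|_1\le1$. Since each $H_r$ is additive,
$$\Theta(\Phi e_f\otimes\Phi e_{f'})\ =\ \Phi e_{f+f'}. \tag{5}$$

For the first part, we claim that if $\nu$ has height $j$ and $f\in V_\nu$, then the system at $\nu$ has a 0/1 solution with output $\Phi e_f$ and at most $(4Q)^{j+1}$ ones. This is clear at a leaf. At an internal node, write $f=f'+f''$ with $f'$ and $f''$ in the sets of the two children, and put $J=\Phi e_{f'}\otimes\Phi e_{f''}$. This table has $Q$ nonzero columns and $Q$ nonzero rows. Fill their copies by induction, and set the other copies to zero. By (5) the output is $\Phi e_f$, and the number of ones is at most $Q+Q^2+2Q(4Q)^j\le(4Q)^{j+1}$. Taking $f=0$ at the root proves the first part.

For the second part, call the sum of the absolute violations of the equations the *error* of an assignment. We prove the following by induction on the height $j$ of $\nu$.

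*Claim.* If an assignment to the system at $\nu$ has $s\le L$ nonzero entries and error $\rho$, then there is a vector $\mu$, supported on at most $s$ elements of $V_\nu$, with $\|u-\Phi\mu\|_1\le28^j\rho$.

This is clear at a leaf. At an internal node, put $\rho'=28^{j-1}\rho$, and apply the Claim to every copy of a child. Let $\Lambda_1$ be the union of the supports obtained from the columns, and let $\Lambda_2$ be the union of those obtained from the rows. The copies have disjoint variables, so $|\Lambda_1|,|\Lambda_2|\le L$. Let $\Pi_1,\Pi_2$ be the projections given by Lemma 1(b).

The $\ell_1$ distances of the columns of $J$ from $\Phi\mathbb R^{\Lambda_1}$ sum to at most $\rho'$. Hence $\|J-\Pi_1J\|_1\le3\rho'$, and likewise $\|J-J\Pi_2^\top\|_1\le3\rho'$. It follows that
$$\|J-\Pi_1J\Pi_2^\top\|_1\ \le\ 3\rho'+2\cdot3\rho'\ =\ 9\rho'.$$
We can write $\Pi_1J\Pi_2^\top=(\Phi\otimes\Phi)\omega$, with $\omega$ supported on $\Lambda=\Lambda_1\times\Lambda_2$.

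The set $\Lambda$ may be too large, so we prune it. The product graph $\Phi\otimes\Phi$ has left degree $Q^2$. The products of the sets assigned in Lemma 1(b) are disjoint, and $(15/16)^2>4/5$, so $\Lambda$ is $\frac45$-expanding. Apply Lemma 1(a), with $G$ the support of $J$. We get a set $\Lambda'$ of at most $s$ pairs with $\|\omega_{\Lambda\setminus\Lambda'}\|_1\le18\rho'/Q^2$. Therefore
$$\|J-(\Phi\otimes\Phi)\omega_{\Lambda'}\|_1\ \le\ 27\rho'.$$
Let $\mu=\sum_{(f,f')\in\Lambda'}\omega_{f,f'}\,e_{f+f'}$. By (5), $\|u-\Phi\mu\|_1\le\rho+27\rho'\le28^j\rho$. This proves the Claim.

Now let $\varphi$ be unsatisfiable, and let $w$ have at most $L$ nonzero entries. We may assume $w_1\ne0$. The Claim at the root gives a vector $\mu$ supported on at most $L-1$ vertices, none of which is $0$. Together with the equations $u=w_1\Phi e_0$, it gives
$$\|\Phi(w_1e_0-\mu)\|_1\ \le\ 28^{\log_2N}\|A_0w\|_1\ \le\ N^5\|A_0w\|_1.$$
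By Lemma 1(a) with $G$ empty, the left side is at least $|w_1|$. □

### A.1 Amplifying the Gap

In Lemma 2, the sparsity bound $L$ is far larger than the weight of an honest solution, but far smaller than the number of variables. We now stack many levels of the system, and compress each level with an expander so that the number of variables per level stays fixed.

PROOF OF THEOREM 1: Let $a=\lceil2/\delta\rceil$. Apply the Fact with
$$Q'=Q^a,\qquad h'=Q^{a-1},\qquad b'=\log_2^6N,\qquad\ell'=2(b'+1),$$
and call the resulting matrix $\Phi'$. The graph has left degree $Q'=N^{O(1)}$. It has $M=Q'^{\,b'+1}=2^{\Theta(\log^7N)}$ right vertices and $M^2$ left vertices. For large $N$ we have $Q\ge16\ell'b'$, so every set of at most
$$s\ :=\ h'^{\,b'}\ =\ M^{1-1/a-o(1)}$$
left vertices is $\frac{15}{16}$-expanding.

Let $\tau=\lceil\log M/\log L\rceil$. Since $\log_2L=\log_2^3N$, we have
$$\left(2^{O(\log^2N)}\right)^{\tau+1}\ =\ M^{o(1)}. \tag{6}$$

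The variables of $A$ form levels $w^{(0)},\dots,w^{(\tau)}$. Level 0 is the single variable $w_1$. Each level $t\ge1$ consists of $M$ disjoint copies of the system $A_0$, with their equations. Let $z^{(t)}\in\mathbb R^M$ list the first variables of these copies. Identify the variables of each level with distinct left vertices of $\Phi'$, and add the equations
$$z^{(t)}\ =\ \Phi'w^{(t-1)},\qquad t=1,\dots,\tau. \tag{7}$$
Pad with zero rows or columns to make $A$ square. Then $m=M^{1+o(1)}$ and $\|A\|_1\le Q+Q'+1=m^{o(1)}$. Also, $s\ge m^{1-\delta}$ for large $N$.

Suppose $\varphi$ is satisfiable. Set $w_1=1$ and fill the levels in order. At level $t$, define $z^{(t)}$ by (7), and give the $i$-th copy $z_i^{(t)}$ times the solution from Lemma 2. Each level multiplies the $\ell_1$ norm by at most $2^{O(\log^2N)}$. By (6), we obtain an integer solution of norm $m^{o(1)}$.

Suppose $\varphi$ is unsatisfiable. First let $w$ have at most $s$ nonzero entries. Put $\rho=\|Aw\|_1$ and $C=4N^5Q$. We show by downward induction on $t$ that there is a set $F_t$ of variables of level $t$ with
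$$|F_t|\ \le\ s/L^{\tau-t}\qquad\text{and}\qquad\|w^{(t)}_{\bar F_t}\|_1\ \le\ C^{\tau-t}\rho.$$
For $t=\tau$, take the support of $w^{(\tau)}$.

Given $F_t$ with $t\ge1$, let $G$ be the set of copies at level $t$ that contain more than $L$ variables of $F_t$. Then $|G|\le|F_t|/L$. For a copy $i\notin G$, write its assignment as $w'+w''$, where $w'$ is the part in $F_t$. Applying Lemma 2 to $w'$ gives
$$|z_i^{(t)}|\ \le\ N^5\left(\|A_0(w'+w'')\|_1+Q\|w''\|_1\right)+\|w''\|_1.$$
Summing over $i\notin G$, we get $\|z^{(t)}_{\bar G}\|_1\le3N^5Q\,C^{\tau-t}\rho$. The equations (7) are violated by at most $\rho$ in total, so
$$\|(\Phi'w^{(t-1)})_{\bar G}\|_1\ \le\ C^{\tau-t+1}\rho.$$
Lemma 1(a), applied to the support of $w^{(t-1)}$, now gives the required set $F_{t-1}$, of size at most $|G|$.

Since $s<M\le L^\tau$, the set $F_0$ is empty. Hence $|w_1|\le C^\tau\|Aw\|_1$ for every $w$ with at most $s$ nonzero entries.

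Finally, let $w$ be arbitrary, and let $|F|\le m^{1-\delta}\le s$. Applying the last bound to $w_F$ gives
$$|w_1|\ \le\ C^\tau\left(\|Aw\|_1+\|A\|_1\|w_{\bar F}\|_1\right)+\|w_{\bar F}\|_1.$$
By (6), $C^\tau\|A\|_1=m^{o(1)}$, and the theorem follows. □
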